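# Sharp Query Complexity of $k$-NN based Mode Estimation under Random Dimension Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-NN mode of $n$ points in $m$ dimensions is the point whose $k$-th nearest neighbor is closest. We ask how many queries are needed to find it when a query compares a chosen pair of points along one random dimension. Singhal, Pirojiwala and Karamchandani gave a scheme that makes at least quadratically many queries, and a lower bound for one of its subroutines on binary datasets. We determine the complexity of the whole problem on binary datasets, including the leading constant. If the mode leads by a gap $\Delta\to0$, $\Delta\sqrt m=n^{\theta+o(1)}$ with $0<\theta<1$, $m$ is polynomial in $n$ and $2\le k\le n^{o(1)}$, then the threshold for vanishing error is
$$N^\star=\frac n\Delta\sqrt{\frac{(1-\theta)\,m\ln n}{2}}.$$
No adaptive algorithm with $\lambda N^\star$ queries has worst-case success probability above $\lambda^2+o(1)$, while two rounds of queries suffice for every $\lambda>1$. We also show that the $n\sqrt m$ scaling extends to arbitrary real-valued datasets.

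## I. Introduction

Many procedures in statistics use a dataset only through its pairwise distances, and in high dimension these are costly to obtain. One example is the mode estimator analyzed in [2], which selects the sample with the smallest $k$-nearest neighbor ($k$-NN) distance. Singhal, Pirojiwala and Karamchandani [1] studied how to compute it from partial measurements. Under the random sampling strategy of their first model, each measurement is the distance between two points along a uniformly random dimension.

The scheme of [1] treats every pair as a separate bandit arm, and so makes at least $n(n-1)$ queries. As evidence of its efficiency, [1] proves a lower bound for finding the $k$-NN of one point, for binary data and random sampling. No lower bound is given for finding the mode. That problem behaves differently, because a few measurements in one dimension determine many distances along it.

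Our contributions are as follows, with $\Delta$ denoting the gap between the two smallest $k$-NN distances.

*(a)* We prove that, on binary datasets, no adaptive algorithm with $\lambda N^\star$ queries has worst-case success probability above $\lambda^2+o(1)$ (Theorem 2). This is our main result, and it holds for all $2\le k=o(n)$.

*(b)* We give a two-round algorithm that attains $N^\star$ when $k=n^{o(1)}$, and is within a constant factor of $N^\star$ for every $k$ (Theorem 1). On our hard datasets the upper bound of [1] is at least of order $n^2/\Delta^2$, whereas $N^\star=n^{1+\theta+o(1)}/\Delta^2$. We also find the correct exponent when $\theta\notin(0,1)$ (Corollary 1).

*(c)* For real-valued data, a squared difference hides a sign. We show that $\widetilde O(n\sqrt m/\Delta^{3/2}+(n+m)/\Delta^2)$ queries still suffice for every dataset (Theorem 3). This matches the lower bound up to a factor $n^{o(1)}$ when $\Delta=n^{-o(1)}$.

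We do not determine the best power of $\Delta$ for general real-valued data, or the leading constant when $k$ is polynomial in $n$.

### A. Related work

Random dimension sampling was used for nearest neighbor problems in [3], [4]. The closest lower bounds to ours are [4, Theorem 2] and [1, Appendix D]. Both concern one reference point, and both model the answers as Bernoulli rewards, which discards the index of the sampled dimension. Information is shared across pairs through the triangle inequality in [5], under additive noise. It is shared through correlated samples in [6], for the medoid.

Estimating a pairwise statistic from the entries observed for both members of the pair is standard for missing data; see for example [7]. Our first round uses this idea. Our hard instance is built on Valiant's light bulb problem [8]. That problem has been studied for its running time (see [9]) and under memory and communication constraints [10]. Kannan, Shin and Woodruff [11] find a dimension-dependent noise threshold for nearest neighbor recovery when all entries are observed with Gaussian noise. These works do not address adaptive queries of the kind considered here.

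## II. Problem Formulation

Let $\mathbf x_1,\dots,\mathbf x_n\in[-\frac12,\frac12]^m$ and
$$d_{ij}=\frac1m\sum_{p=1}^m(x_{ip}-x_{jp})^2.$$
Let $d^i_k$ be the $k$-th smallest of the distances $d_{ij}$, $j\ne i$. The dataset has *gap at least $\Delta$* if some index $i^\star$, the mode, satisfies $d^i_k\ge d^{i^\star}_k+\Delta$ for all $i\neq i^\star$. It is *binary* if all its entries are $\pm\frac12$.

**Sampling model.** The algorithm names a pair $(i,j)$. A dimension $p$ is then drawn uniformly from $[m]$, independently of the past, and the algorithm sees $p$ and $(x_{ip}-x_{jp})^2$.

This is Sampling Model 1 of [1] under the random sampling strategy. There the algorithm draws $p$ itself, and so knows it. The restriction to random dimensions matters. An algorithm free to choose $p$ could use the same $O(\Delta^{-2}\log n)$ dimensions for all points, and our lower bound shows the price of giving this up.

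Algorithms may be randomized and adaptive, know $\Delta$, and have a fixed query budget. An algorithm that meets its budget only with high probability can be stopped when the budget runs out.

### A. Preliminaries

Except in Corollary 1 and Section VI, we let $n\to\infty$ with
$$m\le n^{O(1)},\qquad \Delta\to0,\qquad \Delta\sqrt m=n^{\theta+o(1)},\qquad 0<\theta<1 \text{ fixed}. \tag{1}$$
Put $T^\star=N^\star/n$ and $s=(T^\star)^2/m$. Then
$$s=\frac{(1-\theta)\ln n}{2\Delta^2}=\omega(\ln n),\qquad \frac{T^\star}m=n^{-\theta+o(1)},\qquad T^\star\Delta^2=n^{\theta+o(1)}. \tag{2}$$
We write "whp" for "with probability $1-o(1)$".

Besides the binomial Chernoff bound, we use two forms of Hoeffding's inequality [12].

- An average of $r$ values in $[0,1]$, drawn independently or without replacement, deviates from its mean by $u$ or more in a given direction with probability at most $e^{-2ru^2}$.
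- The partial sums of $r$ independent fair signs ever fall below $-u$ with probability at most $e^{-u^2/(2r)}$.

We also need the following standard bound.

**Lemma 1.** *Let $X_1,X_2,\dots\in[0,K]$ be a finite adapted sequence with $\sum_t\mathbb E[X_t\mid\text{past}]\le\mu$ surely. Then $\mathbb P(\sum_tX_t\ge x)\le e^{(2\mu-x)/K}$.*

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\big(\sum_t(X_t-2\mathbb E[X_t\mid\text{past}])/K\big)$ is a supermartingale. Apply Markov's inequality. ∎

## III. Algorithm

Suppose that $\mathbf x_1$ is a vertex of the cube, as it is in every binary dataset. A query on $(1,i)$ then reveals $y_{ip}=|x_{ip}-x_{1p}|$, and $(y_{ip}-y_{jp})^2=(x_{ip}-x_{jp})^2$.

After $T$ such queries per point, each pair has about $T^2/m$ observed dimensions in common. We use them to discard all but about $n^\theta$ neighbors of each point, and then measure the remaining pairs directly. Throughout, a query of a point against itself is simulated for free.

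**Algorithm 1: ShortlistModeEstimation** (parameters $T,\ell,R$)

1. For each $i$, query $(1,i)$ an independent $\mathrm{Poisson}(T)$ number of times.
2. For $i\ne j$, let $O_{ij}$ be the set of dimensions seen for both points. Let $\widehat d_{ij}$ be the average of $(y_{ip}-y_{jp})^2$ over $O_{ij}$, or $1$ if this set is empty.
3. For each $i$, shortlist the $\ell$ points $j$ with the smallest $\widehat d_{ij}$.
4. Query each shortlisted pair $R$ times and average the answers.
5. Give each $i$ a score equal to the $k$-th smallest average on its shortlist. Return the point with the lowest score.

## IV. Query Complexity of Algorithm 1

**Theorem 1.** *Assume (1). Consider any dataset with gap at least $\Delta$ in which $\mathbf x_1$ is a vertex of the cube, and fix $\lambda>1$.*

*(i) If $k=n^{o(1)}$, then Algorithm 1 with suitable parameters finds the mode whp using at most $\lambda N^\star$ queries.*

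*(ii) For every $k$, the mode can be found whp using at most $2\lambda n\sqrt{m\ln n}/\Delta$ queries.*

*Proof.* Let $T$ be a constant multiple of $T^\star$. Step 1 makes $(1+o(1))nT$ queries whp. It reveals each $y_{ip}$ independently with probability $1-e^{-T/m}=(1-o(1))T/m$.

By (2) and the Chernoff bound, the event $\mathcal G$ that every $|O_{ij}|$ is at least $(1-o(1))T^2/m$ holds whp. Given its size, $O_{ij}$ is a uniformly random set. Hence, for fixed $u>0$ and either sign,
$$\mathbb P\big(\pm(\widehat d_{ij}-d_{ij})\ge u\Delta,\ \mathcal G\big)\le n^{-(1-\theta)(uT/T^\star)^2+o(1)}. \tag{3}$$

*(i)* Fix $\varepsilon\in(0,1/5)$ with $(1-5\varepsilon)^{-1}<\lambda$, and take
$$T=\frac{T^\star}{1-5\varepsilon},\qquad \ell=\Big\lfloor\frac{\Delta\sqrt m}{\ln^2n}\Big\rfloor,\qquad R=\Big\lceil\frac{2\ln n}{(\varepsilon\Delta)^2}\Big\rceil .$$
Step 4 costs $n\ell R=o(N^\star)$ queries, and whp all its averages are accurate to $\varepsilon\Delta$. Write $d^\star=d^{i^\star}_k$. Every $i\ne i^\star$ then scores at least $d^\star+(1-\varepsilon)\Delta$.

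Call $j$ *promising* if $\widehat d_{i^\star j}\le d^\star+\varepsilon\Delta$, and *far* if $d_{i^\star j}>d^\star+(1-3\varepsilon)\Delta$. By (3) with $u=\varepsilon$, whp all $k$ nearest neighbors of $i^\star$ are promising. By (3) with $u=1-4\varepsilon$, the expected number of far promising points on $\mathcal G$ is $n^{\theta-\Omega(1)}$. So whp there are at most $\ell-k$ of them.

The shortlist of $i^\star$ either contains every promising point or contains only promising points. In both cases it has at least $k$ points that are not far. Thus $i^\star$ scores at most $d^\star+(1-2\varepsilon)\Delta$ and is returned.

*(ii)* Run Steps 1 and 2 with $T=2\lambda'\sqrt{m\ln n}/\Delta$, where $1<\lambda'<\lambda$. For $u=1/2$, the bound (3) is $o(n^{-2})$. So whp every distance, and hence every $k$-NN distance, is estimated with error below $\Delta/2$. The smallest estimated $k$-NN distance then identifies the mode. ∎

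## V. Lower Bound on Query Complexity

**Theorem 2.** *Assume (1), let $2\le k=o(n)$, and fix $\lambda\in(0,1)$. Every algorithm making at most $\lambda N^\star$ queries has success probability at most $\lambda^2+o(1)$ on some binary dataset with gap at least $\Delta$.*

There are two obstacles to obtaining the exact constant. The algorithm can concentrate on pairs that look close, as Algorithm 1 does. It can also combine chains of answers within a dimension, and simplifying this by revealing both entries of each query would lose a factor of two. We charge each query to at most one endpoint, and then show that the information left uncharged is negligible.

*Proof.* Fix $\eta\in(0,1/10)$ with $1/\eta$ an integer, and put $\rho=2(1+\eta)\Delta$. Constants in $O(\eta)$ are absolute. Other asymptotic terms may depend on $\eta$, but not on the algorithm.

**Step 1: the hard datasets.** Let $A$ consist of $k\lfloor n/(2k)\rfloor$ indices and let $B$ be the rest. Both sets have size $(\frac12+o(1))n$. Split $A$ into groups of size $k$, and $B$ into groups of size one.

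Under $\mathbb P_0$, let $Z$ be uniform on $\{\pm1\}^{n\times m}$. For $(i,j)\in A\times B$, let $\mathbb P_{ij}$ have density $\prod_p(1+\rho Z_{ip}Z_{jp})$ with respect to $\mathbb P_0$. Draw $(I,J)$ uniformly from $A\times B$, and then draw $Z$ from $\mathbb P_{IJ}$.

The dataset is $Z/2$ with its first $\lceil4\Delta m\rceil$ dimensions overwritten. In each of these dimensions, every group receives an independent uniform value in $\{\pm\frac12\}$, shared by its members. Given $(I,J)$, the expected distance is

- at most $\frac12-2\Delta$ within a group;
- $\frac12-(1+\eta-o(1))\Delta$ for the pair $(I,J)$;
- $\frac12$ for every other pair.

Whp all distances are within $\sqrt{2\ln n/m}=o(\Delta)$ of their means. The point $I$ belongs to $k$ pairs of the first two kinds, and every other point belongs to at most $k-1$. So whp $I$ is the mode and the gap is at least $\Delta$.

A query on $(u,v)$ can be simulated from $(p,Z_{up}Z_{vp})$ and private randomness. By fixing all private randomness, it suffices to consider a deterministic algorithm that sees $N\le\lambda N^\star$ answers of this form and outputs $\widehat I$. We bound $\mathbb P(\widehat I\ne I)$ from below.

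**Step 2: drawing dimensions in advance.** Put $h=\lceil\eta T^\star\rceil$ and $H=h/\eta^2$. A point is *light* while it has appeared in fewer than $H$ queries. Give each point $i$ a *tape* of $H$ independent uniform dimensions, independent of everything else. Let $S_i(a)$ be the set of its first $a$ entries.

A query with exactly one light endpoint takes its dimension from the next unused entry on that endpoint's tape. Every other query draws a fresh dimension. A query with two light endpoints is called a *side query*. No tape entry is used twice, so the law of the algorithm's view is unchanged.

After the algorithm stops, consider each point $i$ that is still light. Let $a_i$ be its number of used tape entries, rounded up to a multiple of $h$, and reveal $Z_{ip}$ for all $p\in S_i(a_i)$. We have
$$\sum_{i\text{ light}}a_i\le N+nh,\qquad \#\{\text{points not light}\}\le \frac{2N}H\le2\eta n. \tag{4}$$

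The *record* consists of the tapes, the algorithm's view and these revealed entries. Each answer or revealed entry is a parity equation in one column of $Z$. Say that $(i,j)$ is *linked in $p$* if the equations determine $Z_{ip}Z_{jp}$.

Given the record, $Z$ is uniform under $\mathbb P_0$ on the solutions of the equations. Its columns are therefore independent, and any undetermined product is a fair sign. So the likelihood ratio of the record under $\mathbb P_{ij}$ against $\mathbb P_0$ is
$$L_{ij}=\prod_{p:\,(i,j)\text{ linked in }p}(1+\rho Z_{ip}Z_{jp}),$$
and
$$\mathbb P(\widehat I\ne I)=\frac1{|A||B|}\,\mathbb E_0\sum_{i\in A\setminus\{\widehat I\}}\ \sum_{j\in B}L_{ij}. \tag{5}$$
From here on, and in the appendices, probabilities refer to $\mathbb P_0$.

**Step 3: comparison with non-adaptive weights.** Call $(a,b)\in\{0,h,\dots,H\}^2$ *admissible* if $ab\le(1-4\eta)(T^\star)^2$. There are at most $2\eta^{-4}$ admissible pairs. Fix one, and set
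$$c=\tfrac12\min\{\theta,\eta(1-\theta)\},\qquad \Lambda=n^{(1-\eta)(1-\theta)}\le n^{1-\theta-2c}.$$
For $(i,j)\in A\times B$, define
$$M_{ij}=\prod_{p\in S_i(a)\cap S_j(b)}(1+\rho Z_{ip}Z_{jp}),\qquad w_{ij}=M_{ij}\mathbf 1\{M_{ij}\le\Lambda\}.$$
These quantities do not depend on the algorithm.

Let $U$ be the set of points $i\in A$ that are light at the end and have $a_i=a$. Define $V\subseteq B$ in the same way using $b$. A pair in $U\times V$ is linked in every dimension of $S_i(a)\cap S_j(b)$. Let $E_{ij}$ be the set of other dimensions in which it is linked.

The following lemmas are proved in Appendices A, B and C.

**Lemma 2.** *For each fixed $\varepsilon>0$, whp all $U'\subseteq A$ and $V'\subseteq B$ simultaneously satisfy $\sum_{U'\times V'}w_{ij}\ge|U'||V'|-\varepsilon n^2$.*

**Lemma 3.** *Whp, $\sum_{U\times V}w_{ij}|E_{ij}|\le n^{2-c+o(1)}/\rho^2$.*

**Lemma 4.** *Whp, every $(i,j)\in U\times V$ with $|E_{ij}|\le n^{-c/2}/\rho^2$ satisfies $L_{ij}\ge(1-2n^{-c/8})M_{ij}$.*

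By Lemma 3, the pairs in $U\times V$ not covered by Lemma 4 have total weight $o(n^2)$. Apply Lemma 2 to $(U\setminus\{\widehat I\})\times V$ with $\varepsilon=\eta^5$. Together with Lemma 4, this gives whp
$$\sum_{i\in U\setminus\{\widehat I\}}\ \sum_{j\in V}L_{ij}\ge|U||V|-2\eta^5n^2. \tag{6}$$

**Step 4: counting.** The rectangles $U\times V$ for different admissible pairs are disjoint. A pair $(i,j)\in A\times B$ lies outside all of them only if it has an endpoint that is not light, or if $a_ia_j>(1-4\eta)(T^\star)^2$. By (4), there are at most $2\eta n^2$ pairs of the first kind. The number of the second kind is at most
$$\frac{\big(\sum_{i\in A}a_i\big)\big(\sum_{j\in B}a_j\big)}{(1-4\eta)(T^\star)^2}\le\frac{(N+nh)^2}{4(1-4\eta)(T^\star)^2}\le\big(\lambda^2+O(\eta)+o(1)\big)\frac{n^2}4,$$
where the sums run over light points.

Sum (6) over the admissible pairs and substitute in (5). Since $L_{ij}\ge0$ and $|A||B|=(1+o(1))n^2/4$, the error probability is at least $1-\lambda^2-O(\eta)-o(1)$. As $\eta$ can be arbitrarily small, the theorem follows. ∎

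Let $Q_\delta$ be the least budget that achieves error at most $\delta$ on all binary datasets with gap at least $\Delta$. For fixed $\delta\in(0,1)$ and $2\le k\le n^{o(1)}$, Theorems 1 and 2 give
$$\sqrt{1-\delta}-o(1)\le Q_\delta/N^\star\le1+o(1).$$
They also determine the exponent outside the range $0<\theta<1$.

**Corollary 1.** *Let $n^{\Omega(1)}\le m\le n^{O(1)}$, $\Delta\to0$ and $\Delta\sqrt m=n^{\theta+o(1)}$ for any fixed real $\theta$. For $2\le k=o(n)$ and fixed $\delta\in(0,1)$,*
$$Q_\delta=n^{o(1)}\min\Big\{nm,\ \frac{n\sqrt m}\Delta,\ \frac{n^2}{\Delta^2}\Big\}.$$

*Proof.* The case $0<\theta<1$ follows from the two theorems.

If $\theta\le0$, then $O(nm\log(nm))$ queries reveal every $y_{ip}$ whp. For the lower bound, apply Theorem 2 to the larger gap $n^{\theta'}/\sqrt m$ and let $\theta'\downarrow0$.

If $\theta\ge1$, it suffices to query each pair $O(\Delta^{-2}\log n)$ times. For the lower bound, apply Theorem 2 with gap $2\Delta$ in dimension $m'=\lceil n^{2\theta'}/\Delta^2\rceil$, where $0<\theta'<1$. Repeat each dimension $\lfloor m/m'\rfloor$ times and pad with constant dimensions. All distances are scaled by a common factor of at least $1/2$, and each new query can be simulated with at most one old query. Let $\theta'\uparrow1$. ∎

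## VI. Real-Valued Datasets

For a general dataset, a query on $(1,i)$ does not reveal the sign of $x_{ip}-x_{1p}$. We recover enough sign information from a short list of anchor points. They are chosen by a logarithmic potential argument of the kind used for linear bandits [13].

**Theorem 3.** *For all $n,m,k$ and $\Delta,\delta\in(0,1)$, the mode of any dataset with gap at least $\Delta$ can be found with probability at least $1-\delta$ using*
$$\widetilde O\Big(\frac{n\sqrt m}{\Delta^{3/2}}+\frac{n+m}{\Delta^2}\Big)$$
*queries, where $\widetilde O$ hides powers of $\log(nm/(\delta\Delta))$.*

*Proof.* In this proof let $y_{ip}=x_{ip}-x_{1p}\in[-1,1]$, $g_{ij}=\frac1m\sum_py_{ip}y_{jp}$ and $\varepsilon=\Delta/25$. Then $d_{ij}=d_{1i}+d_{1j}-2g_{ij}$. All $d_{1i}$ can be estimated to within $\varepsilon$ with $\widetilde O(n/\varepsilon^2)$ queries. It remains to estimate each $g_{ij}$, $i\ne j$, to within $5\varepsilon$, since every distance then has error at most $12\varepsilon<\Delta/2$. The logarithmic factors below are chosen to make the total failure probability at most $\delta$.

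*Choosing anchors.* Maintain a list $C$, initially empty and with repetitions allowed. Put
$$W_p=1+\sum_{a\in C}y_{ap}^2,\qquad \tau_i=\frac1m\sum_p\frac{y_{ip}^2}{W_p}.$$
When $a$ joins $C$, query $(1,a)$ until all dimensions have been seen. This takes $\widetilde O(m)$ queries and keeps every $W_p$ known.

A query on $(1,i)$ now gives a sample in $[0,1]$ with mean $\tau_i$. So $\widetilde O(1/\varepsilon)$ queries give a test that accepts if $\tau_i\ge2\varepsilon$ and rejects if $\tau_i\le\varepsilon$. Test all points, append one accepted point to $C$, and repeat until none is accepted.

Since $\ln(1+u)\ge u/2$ on $[0,1]$, each addition raises $\frac1m\sum_p\ln W_p$ by at least $\varepsilon/2$. This potential is at most $\ln(1+|C|)$, so $|C|=\widetilde O(1/\varepsilon)$. At the end, $\tau_i\le2\varepsilon$ for all $i$.

Next, query each pair of anchors until all dimensions have been seen. This gives all products $y_{ap}y_{bp}$, and so determines $(y_{ap})_{a\in C}$ up to one sign per dimension. Negating a column of $y$ changes no answer and no $g_{ij}$, so we may treat these values as known. The cost so far is $\widetilde O((n+m)/\varepsilon^2)$.

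*Estimating inner products.* Let $\nu=12/\sqrt{m\varepsilon}+96/(m\varepsilon)$. For each $i$ and each $a\in C$, query $(1,i)$ and $(a,i)$ independent $\mathrm{Poisson}(\nu m)$ numbers of times. The numbers $\xi_{iap}$ and $\xi'_{iap}$ of these queries that fall in dimension $p$ are independent $\mathrm{Poisson}(\nu)$ variables. From the answers we can compute
$$\widehat y_{ip}=\frac1{2\nu W_p}\sum_{a\in C}y_{ap}\Big[\xi_{iap}\,y_{ip}^2-\xi'_{iap}\big((y_{ip}-y_{ap})^2-y_{ap}^2\big)\Big].$$
These variables are independent over $(i,p)$. Since $(y_{ip}-y_{ap})^2-y_{ap}^2=y_{ip}(y_{ip}-2y_{ap})$,
$$\mathbb E\,\widehat y_{ip}=y_{ip}\Big(1-\frac1{W_p}\Big),\qquad \operatorname{Var}\widehat y_{ip}\le\frac{3y_{ip}^2}{\nu W_p}.$$
Hence $\widehat g_{ij}=\frac1m\sum_p\widehat y_{ip}\widehat y_{jp}$ has bias at most $\frac2m\sum_p|y_{ip}y_{jp}|/W_p\le\tau_i+\tau_j\le4\varepsilon$. Its variance is at most
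$$\frac1m\Big(\frac{9\tau_i}{\nu^2}+\frac{3(\tau_i+\tau_j)}\nu\Big)\le\frac{\varepsilon^2}4.$$
So its error is at most $5\varepsilon$ with probability at least $3/4$. The median of $O(\log(n/\delta))$ repetitions has this accuracy for all pairs. This stage costs $\widetilde O(n|C|\nu m)=\widetilde O(n\sqrt m/\varepsilon^{3/2}+n/\varepsilon^2)$ queries. ∎

## Appendix A: Proof of Lemma 2

We use a truncated second moment argument. For distinct $i,i'\in A$, the size of $S_i(H)\cap S_{i'}(H)$ is stochastically dominated by $\mathrm{Bin}(H,H/m)$, whose mean is $\omega(\ln n)$. So whp all these sizes are at most $2H^2/m$.

Condition on tapes for $A$ with this property, and on the rows of $Z$ indexed by $A$. The vectors $(w_{ij})_{i\in A}$ are then independent over $j\in B$. All estimates below are uniform in the conditioning.

*First moment.* We have $\mathbb E[M_{ij}\mid\text{tape of }j]=1$. Thus $\mathbb Ew_{ij}$ is the probability that $M_{ij}\le\Lambda$ under the measure with density $M_{ij}$. Under that measure, the tape of $j$ has its usual law, and the signs $Z_{ip}Z_{jp}$ appearing in $M_{ij}$ are independent with mean $\rho$.

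The number of these signs is dominated by $\mathrm{Bin}(b,a/m)$, so whp it is at most $(1-4\eta+o(1))s$. Each term $\ln(1+\rho Z_{ip}Z_{jp})$ has mean $(\frac12+o(1))\rho^2$ and variance $O(\rho^2)$. Given such a tape, $\ln M_{ij}$ has variance $O(\ln n)$ and mean at most
$$(1-4\eta+o(1))(1+\eta)^2(1-\theta)\ln n\le(1-2\eta+o(1))(1-\theta)\ln n.$$
This is $\Omega(\ln n)$ below $\ln\Lambda$. Chebyshev's inequality gives $\mathbb Ew_{ij}=1-o(1)$.

*Second moment.* Clearly $\mathbb Ew_{ij}^2\le\Lambda$. For $i\ne i'$, average first over row $j$ of $Z$ and then over the tape of $j$:
$$\mathbb E\,w_{ij}w_{i'j}\le\mathbb E\,M_{ij}M_{i'j}\le\mathbb E\,(1+\rho^2)^{|S_i(a)\cap S_{i'}(a)\cap S_j(b)|}\le\Big(1+\frac{2\rho^2H^2}{m^2}\Big)^H.$$
The right side is $1+o(1)$, because $\rho^2H^2/m=O(\ln n)$ and $H/m=n^{-\theta+o(1)}$.

*All rectangles.* For fixed $U'$, the sum $\sum_{i\in U'}w_{ij}$ therefore has mean $|U'|-o(n)$ and variance at most $n\Lambda+o(n^2)=o(n^2)$. Call $j$ *bad for $U'$* if this sum is below $|U'|-\varepsilon n$. This has probability at most some $q=o(1)$, uniformly in $U'$ and independently over $j$.

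The probability that some $U'$ has more than $\varepsilon n$ bad indices is at most $2^{|A|}2^{|B|}q^{\varepsilon n}=o(1)$. Otherwise, for all $U'$ and $V'$,
$$\sum_{U'\times V'}w_{ij}\ge|U'||V'|-\varepsilon n|V'|-\varepsilon n|U'|\ge|U'||V'|-\varepsilon n^2. \qquad ∎$$

## Appendix B: Proof of Lemma 3

Let $D_j$ consist of $S_j(H)$ and the dimensions of the side queries involving $j$. We first show that no single dimension carries much of a point's weight.

**Lemma 5.** *Whp, $\sum_{j\in B}w_{ij}\mathbf 1\{p\in D_j\}\le2n^{1-c}$ for all $i\in A$ and $p\in[m]$. The same holds with the roles of $A$ and $B$ exchanged.*

*Proof.* Fix $i$ and $p$, and condition on the tape and row of $i$. The pairs $(w_{ij},\text{tape of }j)$ are independent over $j$, with $w_{ij}\in[0,\Lambda]$ and $\mathbb E[w_{ij}\mid\text{tape of }j]\le1$. Also $nH/m=n^{1-\theta+o(1)}=o(n^{1-c})$. By Lemma 1, except with probability $\exp(-n^{\Omega(1)})$,
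$$\sum_jw_{ij}\le3n\qquad\text{and}\qquad\sum_jw_{ij}\mathbf 1\{p\in S_j(H)\}\le n^{1-c}.$$

Now condition on $Z$ and all tapes, assuming these two bounds. The dimensions of side queries are still fresh. A side query on $(u,v)$ falls in dimension $p$ with probability $1/m$. If it does, it adds at most $w_{iu}+w_{iv}\le2\Lambda$ to the sum, where we set $w_{iu}=0$ for $u\in A$.

Each point is in at most $H$ side queries, so Lemma 1 applies with $\mu=3nH/m$. The side queries thus add at most $n^{1-c}$, except with probability $\exp(-n^{\Omega(1)})$. Take a union bound over the polynomially many pairs $(i,p)$. The second claim is symmetric. ∎

Say that a side query *collides* if its dimension is on the tape of one of its endpoints, or is the dimension of another query that shares an endpoint with it. There are three ways this can happen.

1. Its dimension is on one of the two tapes. This has probability at most $2H/m$.
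2. It repeats the dimension of an earlier query at one of its endpoints. Both endpoints are light, so this has probability at most $2H/m$.
3. A later query at one of its endpoints repeats its dimension. The endpoints of any query have been in at most $2H$ side queries, and the dimension of that query is uniform given the algorithm's view so far. So each query causes at most $2H/m$ such collisions in expectation.

The expected number of colliding side queries is therefore at most $6NH/m=O(ns)$. By Markov's inequality, whp there are at most $n^{1+o(1)}/\rho^2$ of them.

Now take $(i,j)\in U\times V$ and $p\in E_{ij}$. Either $p\notin S_i(a)$ or $p\notin S_j(b)$. Suppose the former, as the other case is symmetric.

Since the pair is linked in $p$, each of $Z_{ip}$ and $Z_{jp}$ occurs in some equation. Both points stay light, so each query involving one of them either uses that point's tape or is a side query. It follows that $p\in D_j$, and that $i$ is in a side query $(i,u)$ with dimension $p$.

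If this query does not collide, it is the only equation involving $Z_{ip}$ or $Z_{up}$. Flipping both entries then preserves all equations, so $Z_{ip}Z_{jp}$ can be determined only if $u=j$.

Every triple $(i,j,p)$ with $p\in E_{ij}$ can thus be charged to a query on the pair $(i,j)$ itself, or to an endpoint of a colliding query. A query receives weight at most $\Lambda$ in the first way. By Lemma 5, an endpoint of a colliding query receives weight at most $2n^{1-c}$ in the second. Hence, whp,
$$\sum_{U\times V}w_{ij}|E_{ij}|\le N\Lambda+4n^{1-c}\cdot\frac{n^{1+o(1)}}{\rho^2}\le\frac{n^{2-c+o(1)}}{\rho^2}.$$
The last step uses $N\le n^{1+\theta+o(1)}/\rho^2$ and $\Lambda\le n^{1-\theta-2c}$. ∎

## Appendix C: Proof of Lemma 4

Fix $(i,j)\in A\times B$ and condition on all tapes. Expose the equations one at a time, showing the variables of each equation before its value.

Consider the steps at which $(i,j)$ becomes newly linked in a dimension $p\notin S_i(a)\cap S_j(b)$. Whether a step is of this kind is known before its value is shown. At such a step $Z_{ip}Z_{jp}$ was previously undetermined, so it is conditionally a fair sign. In order of appearance, these signs therefore form an initial segment of a sequence of independent fair signs.

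Put $r=n^{-c/2}/\rho^2$. By the maximal inequality, the first $\lfloor r\rfloor$ partial sums of this sequence are all at least $-n^{-c/8}/\rho$, except with probability $\exp(-n^{c/4}/2)$. So whp this holds for all pairs in $A\times B$.

If $(i,j)\in U\times V$, the signs in question are exactly those indexed by $E_{ij}$. If also $|E_{ij}|\le r$, then the inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, gives
$$\ln\frac{L_{ij}}{M_{ij}}\ge\rho\sum_{p\in E_{ij}}Z_{ip}Z_{jp}-\rho^2|E_{ij}|\ge-n^{-c/8}-n^{-c/2}\ge-2n^{-c/8}.$$
Since $e^{-x}\ge1-x$, the lemma follows. ∎
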